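\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\UU}{{\mathcal U}}
\newcommand{\YY}{{\mathcal Y}}
\newcommand{\gG}{{\mathfrak g}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{A Global Separation Principle on Lie Groups of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For invariant systems on Lie groups, a separation principle is known to hold locally around permanent trajectories. We ask when it holds globally, along references whose invariant input is only uniformly continuous with relatively compact range. On a connected group of polynomial growth, every gain that stabilizes the linearized tracking error extends to a hybrid controller with arbitrarily small corrections, which converges from every initial state whenever the state estimate converges. On every other connected Lie group this fails for some system and some permanent trajectory. When the group acts trivially on the inputs and properly on the outputs, and stabilizing local gains exist, we give necessary and sufficient conditions for robust global output-feedback tracking with small corrections. The conditions are algebraic for permanent trajectories on matrix groups. They are automatic for rigid motions observed through the positions of body points. The results are applied to a wheeled robot and to a class of fully-actuated mechanical systems.
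\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear system can be stabilized from its output in two independent steps: one builds a state feedback, the other an observer. Both designs are checked on matrices, and their combination converges from every initial state. For a non-linear system, the same tests only give information near the trajectory used for linearization. Larger domains usually require more, for instance a high-gain observer (\cite{AK}).

For invariant systems on Lie groups, \cite{BMRS} showed that an invariant controller and a symmetry-preserving observer have a time-invariant linearization around \emph{permanent} trajectories, and deduced a local separation principle there. In this paper we start from the same linear gains, and ask when both the locality and the permanence can be removed. The answer is governed by the growth of the group.

Later work has relaxed these restrictions separately. Along general trajectories there are designs based on linearization, such as invariant LQG control (\cite{DB}), the invariant extended Kalman filter (\cite{BB}) and the equivariant regulator (\cite{EqR}). Global or almost global designs exist for particular classes: state feedback for fully-actuated mechanical systems (\cite{WK}) and for certain vehicles on $SE(3)$ (\cite{MCO}), and observers for systems that embed in linear ones (\cite{LS}). The non-local results on combining designs start from non-local ingredients. These are a strongly convergent velocity observer on a compact group in \cite{MDB}, contraction in \cite{MS} and \cite{GPKB}, almost globally stable subsystems in \cite{WKK}, and a given global output feedback in \cite{PT}. Here no global controller, observer or Lyapunov function is assumed.

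In Section 2 we recall the local design, and estimate its response to perturbations along references that need not be permanent.

In Section 3 we introduce two properties. \emph{Catchability} concerns only the reference curve in the group, and \emph{identifiability} concerns its output. Along a catchable reference of any invariant system, a stabilizing gain extends to a global controller that can be fed by any convergent estimate (Theorem~\ref{th:sep}). When the group acts trivially on the inputs, identifiability similarly makes the local observer global. The resulting loop is robust, and it coincides with the loop of \cite{BMRS} after a finite time. If the action on the outputs is also proper, both properties are necessary for robust global tracking with small corrections (Theorem~\ref{th:main}). The constructions borrow three known ideas: the reference governor (\cite{GDK}), the fully-actuated companion system of \cite{MoS}, and the resetting of a local observer (\cite{APN}), here from a window of samples as in \cite{MG}.

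In Section 4 we prove that all references are catchable if and only if the group has polynomial growth (Theorem~\ref{th:growth}). This class contains the compact groups, the nilpotent groups and the groups of rigid motions. To our knowledge, this theorem and Theorem~\ref{th:main} are new. We then obtain an algebraic test for permanent trajectories on matrix groups. For rigid motions with body-frame inputs and position measurements, we show that the local gains alone suffice.

Section 5 treats the wheeled robot of \cite{BMRS}, and Section 6 a class of fully-actuated mechanical systems with measured velocity.

\section{The local separation principle}

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\gG$. Fix a Euclidean norm on $\gG$, and let $\abs g$ be the distance from $e$ to $g$ in the associated left-invariant metric. Then $\abs{g^{-1}}=\abs g$, $\abs{gg'}\le\abs g+\abs{g'}$, and closed balls are compact.

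The group acts smoothly on the input space $\UU$ and the output space $\YY$, which are open subsets of Euclidean spaces. Actions and their derivatives are written as products. A system $\dot x=f(x,u)$, $y=h(x,u)$ on $G$ is \emph{invariant} if $f(gx,gu)=gf(x,u)$ and $h(gx,gu)=gh(x,u)$. With $F:=f(e,\cdot)$, $H:=h(e,\cdot)$, a disturbance $d$ and a noise $n$, it reads
\begin{equation}\label{eq:sys}
\dot x=x\bigl(F(x^{-1}u)+d\bigr),\quad y=x\bigl(H(x^{-1}u)+n\bigr).
\end{equation}
Signals are measurable, and bounds on them hold at every time. The letter $\Lambda$ denotes constants independent of time and of initial conditions.

\begin{defn}
A \emph{reference} is a solution $(x_r,u_r,y_r)$ of \eqref{eq:sys} on $[0,\infty)$, with $d=n=0$, such that $I_r:=x_r^{-1}u_r$ is uniformly continuous and stays in a compact subset of $\UU$. It is \emph{permanent} if $I_r$ is constant.
\end{defn}

Set $a:=F(I_r)$, so that $\dot x_r=x_ra$. The tracking and estimation errors are $\eta:=x_r^{-1}x$ and $\eps:=x^{-1}\hat x$. The linearization along the reference is given by
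\begin{align*}
A\xi&=-[a,\xi]-F'(I_r)(\xi I_r),\qquad B=F'(I_r),\\
C\xi&=\xi H(I_r)-H'(I_r)(\xi I_r).
\end{align*}
A bounded gain $K(t)$, resp.\ $L(t)$, is \emph{stabilizing} if $\dot\xi=(A-BK)\xi$, resp.\ $\dot\xi=(A-LC)\xi$, is uniformly exponentially stable. The design of \cite{BMRS} is
\begin{align}
\label{eq:con}u&=x_r\bigl(I_r-K\log(x_r^{-1}\hat x)\bigr),\\
\label{eq:obs}\dot{\hat x}&=\hat x\Bigl(F(\hat x^{-1}u)+L\bigl(\hat x^{-1}y-H(\hat x^{-1}u)\bigr)\Bigr).
\end{align}
For a permanent reference and constant gains, the linearized loop has the eigenvalues of $A-BK$ and $A-LC$.

We will also use \eqref{eq:con} with $x_r$ replaced by a curve $w$ such that $\dot w=w(a+\nu)$, keeping $I_r$ unchanged. With $\zeta:=w^{-1}x$ and $I:=x^{-1}u$, the errors obey
\begin{align*}
\dot\zeta&=\zeta\Bigl(F\bigl(\zeta^{-1}(I_r-K\log(\zeta\eps))\bigr)+d\Bigr)-(a+\nu)\zeta,\\
\dot\eps&=\eps\Bigl(F(\eps^{-1}I)+L\bigl(\eps^{-1}(H(I)+n)-H(\eps^{-1}I)\bigr)\Bigr)\\
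&\quad-(F(I)+d)\eps.
\end{align*}
By invariance, the position of $w$ in $G$ does not appear. In the coordinates $z=\log\zeta$ and $z'=\log\eps$ we get, near $0$ and uniformly in time,
\begin{align*}
\dot z&=(A-BK)z+O(\abs z^2+\abs\eps+\abs\nu+\abs d),\\
\dot z'&=(A-LC)z'+O\bigl(\abs{z'}(\abs{z'}+\abs{I-I_r})+\abs d+\abs n\bigr).
\end{align*}
The second line uses that $\eps=e$ is an equilibrium for every $I$ when $d=n=0$. The remainders proportional to $\abs z$ or $\abs{z'}$ have small coefficients. Variation of constants and Gronwall's inequality therefore give the following lemma.

\begin{lem}\label{lem:loc}
There are $M\ge1$ and $\alpha,r_0>0$ such that the following holds, with
\[
\langle v\rangle_{t_1}^t:=M\int_{t_1}^t\alpha e^{-\alpha(t-\sigma)}v(\sigma)\,d\sigma\le M\sup v .
\]
(a) If $K$ is stabilizing, $u$ is given by \eqref{eq:con} with $w$ in place of $x_r$, and $\abs\zeta,\abs\eps\le r_0$ on $[t_1,t]$, then
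\[
\abs{\zeta(t)}\le Me^{-\alpha(t-t_1)}\abs{\zeta(t_1)}+\langle\abs\eps+\abs\nu+\abs d\rangle_{t_1}^t .
\]
(b) If $L$ is stabilizing, $\hat x$ obeys \eqref{eq:obs}, and $\abs\eps,\abs n,\abs{I-I_r}\le r_0$ on $[t_1,t]$, then
\[
\abs{\eps(t)}\le Me^{-\alpha(t-t_1)}\abs{\eps(t_1)}+\langle\abs d+\abs n\rangle_{t_1}^t .
\]
\end{lem}

In (a) the estimate $\hat x$ is an arbitrary signal. We take $r_0$ so small that, for $\abs{I-I_r},\abs n\le r_0$, the points $I$ and $H(I)+n$ stay in compact subsets of $\UU$ and $\YY$.

\section{A global separation principle for invariant systems}

The controller below has a sampling period. It is arbitrary, and we take it as the unit of time. Let $g_k:=x_r(k)^{-1}x_r(k+1)$. Consider a virtual system that copies the reference, and may add a small move $\xi_k$ in \emph{any} direction of $\gG$, so that $w(k+1)=w(k)\exp(\xi_k)g_k$. Its error $\omega:=x_r^{-1}w$ obeys
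\begin{equation}\label{eq:rec}
\omega_{k+1}=g_k^{-1}\omega_k\exp(\xi_k)g_k .
\end{equation}

\begin{defn}\label{def:catch}
The reference is \emph{catchable} if for all $\beta,R>0$ there is $N$ such that, from any time $k$ and any $\omega_k$ with $\abs{\omega_k}\le R$, some $N$ moves of norm at most $\beta$ lead \eqref{eq:rec} to $e$.
\end{defn}

\subsection{Global controller with an arbitrary observer}\label{sec:con}

Let the reference be catchable and $K$ stabilizing. Fix a bound $\delta\in(0,r_0]$ on the corrections. Choose $r\in(0,r_0]$ and a smooth map $\kappa:G\to\gG$ such that $\kappa(g)=\log g$ for $\abs g\le r$ and $\abs{K\kappa}\le\delta$ everywhere. Set
\[
\rho:=\frac r{4M},\qquad c_1:=\frac\rho{8M}.
\]
Take $\beta>0$ so small that $\exp$ is injective on $\{\abs\xi\le\beta\}$, and that $\abs{\Ad_{x_r(t)^{-1}x_r(k)}\xi}\le c_1$ on this ball for all $k$ and $t\in[k,k+1]$.

A \emph{pursuit rule} is a family of maps $\pi_k:G\to\{\abs\xi\le\beta\}$ with two properties. First, $\pi_k=-\log$ on a fixed neighbourhood of $e$. Second, the moves $\xi_k=\pi_k(\omega_k)$ lead to $e$ in a number of steps bounded in terms of the initial distance to $e$. Catchability provides such a rule: take the first move of a shortest sequence, with $\pi_k(e)=0$.

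The controller has state $(w,\nu)$, with $\nu=0$ initially. Between integer times,
\begin{equation}\label{eq:gcon}
\begin{gathered}
\dot w=w(a+\nu),\qquad\dot\nu=-[a,\nu],\\
u=w\bigl(I_r-K\kappa(w^{-1}\hat x)\bigr).
\end{gathered}
\end{equation}
At each integer time $k$ it performs two updates, in this order:
\begin{itemize}
\item if $\abs{w^{-1}\hat x}>\rho$, \emph{reset} $w:=\hat x$;
\item set $\nu:=\pi_k(x_r^{-1}w)$.
\end{itemize}
On $[k,k+1)$ we have $\nu(t)=\Ad_{x_r(t)^{-1}x_r(k)}\nu(k)$ and
\[
w(t)=w(k)\exp\bigl((t-k)\nu(k)\bigr)x_r(k)^{-1}x_r(t).
\]
Hence $\abs\nu\le c_1$, and $\omega$ follows \eqref{eq:rec} as long as there is no reset. The correction always satisfies $\abs{w^{-1}u-I_r}\le\delta$.

\begin{thm}\label{th:sep}
Let the reference be catchable and $K$ stabilizing. There is a nondecreasing integer-valued function $T$ with the following property. Take any estimate $\hat x$, and any solution of \eqref{eq:sys}, \eqref{eq:gcon} that is defined up to an integer time $k_0$ and satisfies $\abs\eps,\abs d\le c_1$ from $k_0$ on. Put $k_1:=k_0+T(\abs{\eta(k_0)})$.

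Then the solution is defined for all later times, $w$ is reset at most once after $k_0$, and $\abs\eta\le\abs{\eta(k_0)}+\Lambda(1+k_1-k_0)$ on $[k_0,k_1]$. For $t\ge k_1$ we have $w=x_r$, the control is exactly \eqref{eq:con}, and
\begin{equation}\label{eq:iss}
\abs{\eta(t)}\le Mre^{-\alpha(t-k_1)}+\langle\abs\eps+\abs d\rangle_{k_1}^t .
\end{equation}
In particular $\eta\to e$ whenever $\eps\to e$ and $d\to0$.
\end{thm}

\begin{pf}
Note that $w^{-1}\hat x=\zeta\eps$. After the update at $k_0$ we have $\abs{\zeta\eps}\le\rho$, so $\abs\zeta\le2\rho$. While $\abs\zeta\le3r/4$ we have $\abs{\zeta\eps}\le r$, so Lemma~\ref{lem:loc}(a) applies. Until the next reset it gives
\[
\abs{\zeta(t)}\le2M\rho e^{-\alpha(t-k_0)}+3Mc_1<3r/4 .
\]
By continuity, this bound holds on the whole interval before the next reset. Thus
\[
\abs{\zeta\eps}\le\tfrac r2e^{-\alpha(t-k_0)}+\tfrac\rho2 ,
\]
and a reset is only possible before $k_0+N_1$, where $N_1:=\lceil\alpha^{-1}\ln(4M)\rceil$. Just after a reset, $\abs\zeta=\abs\eps\le c_1$. From any time at which $\abs\zeta\le c_1$, the same argument gives
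\begin{equation}\label{eq:noreset}
\abs{\zeta\eps}\le5Mc_1<\rho
\end{equation}
forever, so no further reset occurs. In all cases $\abs\zeta,\abs{\zeta\eps}\le r$ after $k_0$. Since $w$ has bounded speed, $x=w\zeta$ cannot escape in finite time.

We have $\abs{\omega(k_0)}\le\abs{\eta(k_0)}+2\rho$. The distance $\abs\omega$ between $x_r$ and $w$ grows at rate at most $2\sup\abs a+c_1$, and by at most $r$ at the reset. So $\abs{\omega(k_0+N_1)}\le\abs{\eta(k_0)}+\Lambda$. The pursuit rule then brings $\omega$ to $e$ in a number of steps bounded in terms of $\abs{\eta(k_0)}$, which defines $T$. The bound on $[k_0,k_1]$ follows from $\eta=\omega\zeta$. From $k_1$ on, $w=x_r$, $\nu=0$ and $\zeta=\eta$, and Lemma~\ref{lem:loc}(a) gives \eqref{eq:iss}.\qed
\end{pf}

The theorem does not involve the output, so the estimate may come from any sensors and converge at any rate. Some discontinuity is unavoidable in general (\cite{BhB}): continuous solutions converging uniformly on compact sets would contract every loop of $G$, which is impossible on $SO(3)$ or $SE(2)$.

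\subsection{Global invariant observer}\label{sec:obs}

In the rest of this section $G$ \emph{acts trivially on the inputs}, as it does for body-frame velocities. Thus $I=u$ and $I_r=u_r$. For an integer $m\ge1$, a step $\tau>0$ and $t\ge m\tau$, let
\[
q_r(t):=\bigl(x_r(t)^{-1}y_r(t-j\tau)\bigr)_{0\le j\le m}\in\YY^{m+1}.
\]
These tuples stay in a compact subset of $\YY^{m+1}$. We use the Euclidean norm and the diagonal action on tuples.

\begin{defn}\label{def:id}
The reference is \emph{identifiable} if there are $m,\tau$ with the following property. For every $s>0$ there is $\theta(s)>0$ such that, for all $t\ge m\tau$, $g\in G$ and $q\in\YY^{m+1}$,
\[
\abs{q-q_r(t)},\ \abs{gq-q_r(t)}\le\theta(s)\ \Longrightarrow\ \abs g\le s .
\]
\end{defn}

Let the reference be identifiable and $L$ stabilizing. The observer is switched on at a time $t_0$ and flows by
\begin{equation}\label{eq:gobs}
\dot{\hat x}=\hat x\Bigl(F(u)+L\sat\bigl(\hat x^{-1}y-H(u)\bigr)\Bigr).
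\end{equation}
Here $\sat$ is bounded and Lipschitz, and is the identity on all the output errors that can occur in Lemma~\ref{lem:loc}(b).

The observer also integrates $\dot\gamma=\gamma F(u)$ from any initial value. It samples $\gamma,u,y$ at the multiples of $\tau$, before any update, and keeps the last $m+1$ samples. At each sampling time $t\ge t_0+m\tau$ it forms
\begin{gather*}
Y:=\bigl(y(t-j\tau)\bigr)_j,\\
P:=\bigl(\gamma(t)^{-1}\gamma(t-j\tau)H(u(t-j\tau))\bigr)_j,
\end{gather*}
and the invariant residual $J(z):=\abs{z^{-1}Y-P}$, $z\in G$. It then performs one test:
\begin{itemize}
\item if $J(\hat x)>\theta_1$ and some $z$ has $J(z)\le\theta_2$, \emph{reset} $\hat x$ to such a $z$.
\end{itemize}

We now choose the thresholds. Suppose that from some time $t'\ge t_0$ on,
\begin{equation}\label{eq:small}
\abs{u-u_r}\le\delta_1\le r_0,\qquad\abs d+\abs n\le c_2\le r_0 .
\end{equation}
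At a test time $t\ge t'+m\tau$, put $q:=x(t)^{-1}Y$. The window has fixed length, so Lipschitz dependence of solutions on their inputs gives
\begin{equation}\label{eq:lip}
\begin{gathered}
\abs{P-q_r(t)}\le\Lambda_0\delta_1,\qquad\abs{q-P}\le\Lambda_0c_2,\\
J(\hat x)=\abs{\eps^{-1}q-P}\le\Lambda_0(\abs\eps+c_2)\ \text{ if }\abs\eps\le r_0,
\end{gathered}
\end{equation}
with $\Lambda_0$ independent of $\delta_1$ and $c_2$. Define successively
\begin{align*}
r_1&:=\frac{r_0}{4M},&\theta_1&:=\frac{\theta(r_1)}2,\\
r_2&:=\min\Bigl(r_1,\frac{\theta_1}{4M\Lambda_0}\Bigr),&\theta_2&:=\frac{\theta(r_2)}2,
\end{align*}
and fix $\delta_1,c_2\in(0,r_2]$ with $\Lambda_0(\delta_1+c_2)\le\min(\theta_1,\theta_2)$.

If $J(z)\le\theta_i$, then $q$ and $(z^{-1}x)q$ are both within $2\theta_i$ of $q_r(t)$, so $\abs{z^{-1}x}\le r_i$. Also $J(x)\le\theta_2$, so a point $z$ is always available for the reset. Hence $\abs\eps\le r_1$ after the first test time $t_1\ge t'+m\tau$. Moreover $\abs\eps\le r_2$ after any reset at or after $t_1$.

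Suppose that $\abs\eps\le r_i$ at some time $t_2\ge t_1$. Until the next reset, Lemma~\ref{lem:loc}(b) and continuity give $\abs\eps\le Mr_ie^{-\alpha(t-t_2)}+Mc_2\le r_0/2$. By \eqref{eq:lip},
\begin{equation}\label{eq:J}
J(\hat x)\le\Lambda_0Mr_ie^{-\alpha(t-t_2)}+\theta_1/2 .
\end{equation}
For $i=1$ and $t_2=t_1$, this shows that a reset can only occur within a fixed time. For $i=2$ the right-hand side is at most $3\theta_1/4$, so no second reset occurs. We have proved the following.

\begin{prop}\label{pr:obs}
Let $G$ act trivially on the inputs, the reference be identifiable and $L$ stabilizing. There is $T_1$ such that, under \eqref{eq:small} and whatever the states at time $t'$, the observer coincides with \eqref{eq:obs} for $t\ge t'+T_1$, and then
\[
\abs{\eps(t)}\le Mr_0e^{-\alpha(t-t'-T_1)}+\langle\abs d+\abs n\rangle_{t'+T_1}^t .
\]
\end{prop}

If $t'=t_0$, there is no test before $t_1$, so there is at most one reset in all. In that case $\abs\eps\le\abs{\eps(t_0)}+\Lambda$ throughout, because $x$ and $\hat x$ have bounded speeds before $t_1$.

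\subsection{The closed loop}

\begin{defn}\label{def:track}
The reference is \emph{globally trackable with small corrections} if for every $\delta>0$ there are a causal output feedback with $\abs{u-u_r}\le\delta$, constants $c,\lambda,\Lambda>0$ and a nondecreasing function $\Gamma$ with the following property. Switch the feedback on at any time $t_0\ge0$, from any state $x(t_0)$, and suppose that $D(t):=\sup_{[t_0,t]}(\abs d+\abs n)\le c$. Then solutions exist up to time $t$, and all satisfy
\begin{equation}\label{eq:main}
\abs{\eta(t)}+\abs{u(t)-u_r(t)}\le\Gamma(E)Ee^{-\lambda(t-t_0)}+\Lambda D(t),
\end{equation}
where $E=\abs{\eta(t_0)}$.
\end{defn}

Recall that the action on $\YY$ is \emph{proper} if $\{g:gQ\cap Q\ne\emptyset\}$ is compact for every compact $Q\subset\YY$. Every action of a compact group is proper, and so is the action of rigid motions on points.

\begin{lem}\label{lem:stab}
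Suppose that the action on $\YY$ is proper and the reference is not identifiable. Then for all $m,\tau$, some sequence $q_r(t_i)$ converges to a tuple with nontrivial stabilizer.
\end{lem}

\begin{pf}
There are $s>0$ and sequences $t_i,q_i,h_i$ with $\abs{h_i}>s$, $q_i-q_r(t_i)\to0$ and $h_iq_i-q_r(t_i)\to0$. Along a subsequence $q_r(t_i)\to q$ and, by properness, $h_i\to g$. Then $gq=q$ and $g\ne e$.\qed
\end{pf}

We now connect the controller of Section~\ref{sec:con} to the observer of Section~\ref{sec:obs}. At common update times the observer acts first.

\begin{thm}\label{th:main}
Let $G$ act trivially on the inputs, and let $K$ and $L$ be any stabilizing gains along the reference.

(i) Suppose the reference is catchable and identifiable, and let $0<\delta\le\delta_1$. Then the loop \eqref{eq:sys}, \eqref{eq:gcon}, \eqref{eq:gobs} has $\abs{u-u_r}\le\delta$. For some $c>0$ and all disturbances with $D\le c$, it satisfies \eqref{eq:main} from all initial $x,\hat x,w$, with $\abs{\eps(t)}$ added on the left and
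\[
E=\abs{\eta(t_0)}+\abs{\eps(t_0)}+\abs{\omega(t_0)}.
\]
The loop coincides with \eqref{eq:con}--\eqref{eq:obs} after a time bounded in terms of $E$. It does so from the start if $w(t_0)=x_r(t_0)$ and $E$ is small. In particular, the reference is globally trackable with small corrections.

(ii) Conversely, a reference that is globally trackable with small corrections is catchable. If the action on $\YY$ is proper, it is also identifiable.
\end{thm}

No relation between the rates of $A-BK$ and $A-LC$ is required. The two designs interact only through the inequality $\delta\le\delta_1$.

\begin{pf}
\emph{(i), large errors.} Take $c:=\min(c_2,c_1/(2M))$ and $\lambda:=\alpha/2$. By causality we may assume that $d$ and $n$ vanish after the time $t$ under consideration. The bound $\abs{u-u_r}\le\delta$ holds whatever $\hat x$ does. So all speeds are bounded, and Proposition~\ref{pr:obs} applies with $t'=t_0$. It gives $\abs\eps\le c_1$ from an integer time $k_0\le t_0+\Lambda$ on. Until then, $\abs\eta\le E+\Lambda$.

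Theorem~\ref{th:sep} now applies. Up to $k_1$, the errors and the elapsed time are bounded by a nondecreasing function of $E$. After $k_1$ we have $\abs{u-u_r}\le\Lambda(\abs\eta+\abs\eps)$. Inserting the bound of Proposition~\ref{pr:obs} into \eqref{eq:iss} then bounds all three errors by $\Lambda e^{-\lambda(t-k_1)}+\Lambda D(t)$. This proves \eqref{eq:main} for $E\ge E_0$, for any fixed $E_0>0$.

\emph{(i), small errors.} Let $E\le E_0\le\min(r_2,c_1/(2M))$. The argument for \eqref{eq:J} applies from $t_0$ with $i=2$. So the observer is never reset, and
\[
\abs{\eps(t)}\le MEe^{-\alpha(t-t_0)}+MD(t)\le c_1 .
\]
Since $\abs{\zeta(t_0)}\le E\le c_1$, \eqref{eq:noreset} holds from $t_0$, and $w$ is never reset. Up to the first integer $k\ge t_0$ we have $\nu=0$, so $\omega$ is only conjugated by bounded elements and $\abs{\omega(k)}\le\Lambda E$. For $E_0$ small, $\nu(k)=-\log\omega(k)$. Hence $\abs\omega+\abs\nu\le\Lambda E$ up to $k+1$, and both vanish afterwards. Lemma~\ref{lem:loc}(a), together with $\eta=\omega\zeta$ and $\abs{u-u_r}\le\Lambda\abs{\zeta\eps}$, gives \eqref{eq:main}. If $\omega(t_0)=e$, then $w=x_r$ throughout. Definition~\ref{def:track} is met by initializing $\hat x$ and $w$ at $x_r(t_0)$.

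\emph{(ii), catchability.} Fix $\beta$ and $R$, take $d=n=0$, and switch on at an integer time. For a later or equal integer $j$, the curve $z(t):=x(j)^{-1}x(t)x_r(t)^{-1}x_r(j)$ obeys
\[
\dot z=z\Ad_{x_r(j)^{-1}x_r(t)}\bigl(F(u)-a\bigr),\qquad z(j)=e .
\]
If $\delta$ is small, then $z(j+1)=\exp\xi_j$ with $\abs{\xi_j}\le\beta$. Thus $x(j+1)=x(j)\exp(\xi_j)g_j$, and $\eta(j)$ follows \eqref{eq:rec} with admissible moves. By \eqref{eq:main}, after a number of steps depending only on $\beta$ and $R$, it is so close to $e$ that one more move reaches $e$.

\emph{(ii), identifiability.} Suppose it fails. A Lie group has no small subgroups, so there is $r_*>0$ such that every nontrivial subgroup has an element with $\abs g\ge r_*$. For given $m$ and $\tau\le1$, take $t_i$ from Lemma~\ref{lem:stab}, and such a $g$ in the stabilizer. For $\sigma\in[t_i-m\tau,t_i]$ set $H_r:=H(u_r)$ and
\begin{align*}
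\eta_i(\sigma)&:=x_r(\sigma)^{-1}x_r(t_i)\,g\,x_r(t_i)^{-1}x_r(\sigma),\\
n_i(\sigma)&:=\eta_i(\sigma)^{-1}H_r(\sigma)-H_r(\sigma).
\end{align*}
Since $g^{-1}q_r(t_i)-q_r(t_i)\to0$, we have $n_i\to0$ at the times $t_i-j\tau$. By properness, for large $i$ the values of $\eta_i$ at these times lie in a compact set independent of $m$, $\tau$ and $g$. Between them, $\dot\eta_i=\eta_ia-a\eta_i$. So on the whole window, $\eta_i$ is Lipschitz and $\abs{\eta_i}\le R$, with constants independent of $m$, $\tau$ and $g$. As $H_r$ is uniformly continuous, $\limsup_i\sup_\sigma\abs{n_i}$ tends to $0$ with $\tau$, uniformly in $m$.

The curve $x_r\eta_i$ is a left translate of $x_r$. It solves \eqref{eq:sys} with input $u_r$ and $d=0$, and with the noise $n_i$ its output is exactly $y_r$. By \eqref{eq:main} with $E=D=0$, the feedback switched on at $t_i-m\tau$ responds to $y_r$ with $u_r$. So $x_r\eta_i$ is a closed-loop solution. For small $\tau$ and large $i$, \eqref{eq:main} gives
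\[
r_*\le\abs g=\abs{\eta_i(t_i)}\le\Gamma(R)Re^{-\lambda m\tau}+\Lambda\sup\abs{n_i}.
\]
Choosing $\tau$ small, then $m$ large, then $i$ large yields a contradiction.\qed
\end{pf}

\section{Groups of polynomial growth and permanent trajectories}

It remains to decide which references are catchable. We use standard structure theory, for which see \cite{Kn}.

Let $G=G_0\supset\dots\supset G_l=\{e\}$ be closed connected normal subgroups of $G$. Then \eqref{eq:rec} induces a recursion on each \emph{layer} $G_i/G_{i+1}$, with moves in $\gG_i/\gG_{i+1}$. Suppose each induced recursion has the property of Definition~\ref{def:catch}.

The errors $\omega\in G_i$ with $\abs\omega\le R$ form a compact subset of $G_i$, so their classes in the layer are bounded. Lift the moves by a fixed linear section $\gG_i/\gG_{i+1}\to\gG_i$. This brings $\omega$ into $G_{i+1}$ by small moves, in a number of steps independent of the starting time. Each step increases $\abs\omega$ by at most $\beta+2\sup\abs a$. So the new error is again uniformly bounded, and we can pass to the next layer. This proves:

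\begin{lem}\label{lem:layers}
A reference that is catchable in every layer is catchable.
\end{lem}

\subsection{Permanent and periodic references}

\begin{prop}\label{pr:per}
Suppose $g_k=g$ for all $k$, as is the case when $I_r$ is constant or has period one.

(a) If $\Ad_g$ has an eigenvalue of modulus less than $1$, there are $\beta>0$ and $\omega_0\in G$ such that no moves of norm at most $\beta$ lead from $\omega_0$ to $e$.

(b) If it has none and $G$ is a matrix group, the reference is catchable.
\end{prop}

The condition is that of linear systems with bounded inputs (\cite{SSY}). Part (b) is in substance known from the controllability theory of linear systems on Lie groups (\cite{DS}; \cite{ADS}; \cite{CSC}). We include a proof in the form needed here.

\begin{pf}
With $b_j:=\exp\xi_j$, we have $\omega_N=e$ if and only if
\begin{equation}\label{eq:prod}
\omega_0^{-1}=(b_0g)\cdots(b_{N-1}g)\,g^{-N}.
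\end{equation}

(a) Let $V\ne\gG$ be the spectral subspace of $\Ad_g$ for the eigenvalues of modulus at least $1$. It is not an ideal. Otherwise $\gG/V$ would have a contracting automorphism, and would be nilpotent. The connected group $G$ would then act on it unipotently, which excludes contraction. So $\Ad_{\omega_0^{-1}}V\ne V$ for some $\omega_0$.

The point $V$ of the Grassmannian is an exponentially attracting fixed point of $\Ad_g$. It therefore has a compact neighbourhood $W$, not containing $\Ad_{\omega_0^{-1}}V$, that $\Ad_g$ maps into its interior. For small $\beta$, every $\Ad_{b_jg}$ maps $W$ into $W$. The right-hand side of \eqref{eq:prod} then sends $V$ into $W$, so \eqref{eq:prod} cannot hold.

(b) We apply Lemma~\ref{lem:layers} to the radical of $G$ and the closures of its derived subgroups. The top layer is semisimple and the others are abelian.

In an abelian layer, let $S$ be the map induced by $\Ad_g$. By \eqref{eq:prod}, $\exp(-X)$ is caught in $N$ steps if $X$ lies in
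\[
Z_N:=\Bigl\{\sum_{j<N}S^jX_j:\abs{X_j}<\beta\Bigr\}.
\]
These open convex sets increase with $N$. Their support functions $\beta\sum_{j<N}\abs{(S^T)^jp}$ tend to infinity for every $p\ne0$, since $(S^T)^jp\not\to0$. So they cover the Lie algebra of the layer, and each compact set lies in one of them. Finally, each compact subset of the layer lies in the exponential of a compact set.

The top layer has finite centre, because $G$ is a matrix group. Denote again by $g$ the class of $g$. As $\Ad_g$ preserves the Killing form, its spectrum is invariant under inversion, so it lies on the unit circle. Call an element \emph{elliptic} if its adjoint is semisimple with spectrum on the unit circle. Since the centre is finite, an elliptic element generates a relatively compact subgroup. It is thus a limit of elements of finite order.

By the Jordan decomposition, $g=s\exp X$ with $s$ elliptic, $\ad_X$ nilpotent and $\Ad_sX=X$. If $X\ne0$, apply the Jacobson--Morozov theorem in the reductive algebra fixed by $\Ad_s$. It gives an $\mathfrak{sl}_2$-triple $(X,Z,X')$ there, with $[Z,X]=2X$. The elements $s\exp(X-hX')$, $h>0$, are elliptic and tend to $g$ as $h\to0$. Moreover $\exp(NX)$ is the conjugate of $\exp X$ by $\exp(\frac12(\ln N)Z)$. So in all cases $g$ is a limit of elements of finite order, and $\abs{g^N}=O(\ln N)$.

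Let $\Omega\subset\exp\{\abs\xi\le\beta\}$ be an open neighbourhood of $e$. The open set $\Omega g$ contains an element of some finite order $p$, so $(\Omega g)^p$ contains a ball of radius $r'>0$ around $e$. Then $(\Omega g)^{pj}$ contains the ball of radius $jr'$. For large $j$, this ball contains $\omega_0^{-1}g^{pj}$ for all $\abs{\omega_0}\le R$, which is \eqref{eq:prod}.\qed
\end{pf}

\begin{cor}\label{cor:perm}
Let $G$ be a matrix group acting trivially on the inputs and properly on the outputs. A permanent reference with stabilizing gains $K,L$ is globally trackable with small corrections if and only if
\begin{itemize}
\item no eigenvalue of $\ad_a$ has negative real part, and
\item $e$ is the only element of $G$ that fixes $y_r(t)$ for all $t\ge0$.
\end{itemize}
\end{cor}

\begin{pf}
Here $g=\exp a$, so the first condition is catchability. By Theorem~\ref{th:main}, it remains to show that the second is identifiability. The tuple $q_r$ is constant, and is a translate of $(y_r(m\tau),\dots,y_r(0))$. So an element other than $e$ that fixes the output curve excludes identifiability.

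Conversely, suppose there is no such element. The stabilizers of $(y_r(j2^{-i}))_{0\le j\le4^i}$ form a decreasing sequence of compact Lie groups with trivial intersection. Such a sequence is stationary, so one of them is trivial. Lemma~\ref{lem:stab} then gives identifiability.\qed
\end{pf}

\subsection{Arbitrary references}

By \cite{Gu} and \cite{Je}, a connected Lie group has \emph{polynomial volume growth} if and only if every $\ad_\xi$, $\xi\in\gG$, has purely imaginary spectrum. We only use the second form.

\begin{thm}\label{th:growth}
(i) If $G$ has polynomial growth, every reference of every invariant system on $G$ is catchable. Theorem~\ref{th:sep} then applies to every stabilizing gain $K$.

(ii) Otherwise, the system $\dot x=xu$, $u\in\gG$, has a permanent reference with a stabilizing gain, and there are $\delta>0$ and an initial state from which no input with $\abs{u-u_r}\le\delta$ achieves $\eta\to e$.
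\end{thm}

\begin{pf}
(i) We first show, by a classical argument, that if $G\ne\{e\}$ it has a nontrivial closed connected normal subgroup on whose Lie algebra $\Ad(G)$ is bounded.

Let $V$ be a minimal nonzero ideal of $\gG$. The algebra $\ad(\gG)|_V$ acts irreducibly, so it is reductive and its centre consists of semisimple maps. These commute and have imaginary spectrum, so they generate a bounded group. The semisimple part is compact. Indeed, it would otherwise contain a copy of $\mathfrak{sl}_2(\mathbb R)$, hence a map with a nonzero real eigenvalue. Thus $\Ad(G)$ is bounded on $V$.

The ideal $V$ is semisimple or abelian. If it is semisimple, it is compact by the above, and its connected subgroup is compact by Weyl's theorem. If it is abelian, the closure of $\exp V$ is a normal subgroup isomorphic to $\mathbb R^i\times\mathbb T^j$. When $j=0$, $\exp V$ is a linear subspace of it, hence closed. When $j>0$ we take instead the torus $\mathbb T^j$. It is normal, and it is central because its automorphism group is discrete. This proves the claim.

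Quotients of $G$ inherit the spectral condition. By induction on the dimension, there is a series as in Lemma~\ref{lem:layers} with $\Ad(G)$ bounded on every $\gG_i/\gG_{i+1}$. Choose an $\Ad(G)$-invariant inner product there. The layer then has a bi-invariant metric, and conjugation by \emph{any} $g_k$ is an isometry of it that fixes $e$.

For such a metric, every element is $\exp X$ with $\abs X$ equal to its distance from $e$. For $X\ne0$, the move
\begin{equation}\label{eq:rule}
\xi=-\min(1,\beta/\abs X)\,X
\end{equation}
reduces this distance by at least $\min(\beta,\abs X)$. The conjugation in \eqref{eq:rec} leaves it unchanged. So $e$ is reached within $\lceil\abs X/\beta\rceil$ steps, whatever the $g_k$, and Lemma~\ref{lem:layers} concludes.

(ii) There is $a\in\gG$ such that $\ad_a$ has an eigenvalue with negative real part, after changing the sign of $a$ if needed. The reference $x_r=\exp(ta)$, $u_r=a$ is permanent, and $K=A+\mathrm{Id}$ is stabilizing. Take $\beta$ and $\eta(0)=\omega_0$ from Proposition~\ref{pr:per}(a). As in the proof of Theorem~\ref{th:main}(ii), for small $\delta$ the sequence $\eta(k)$ follows \eqref{eq:rec} with moves of norm at most $\beta$. If it tended to $e$, one more move would reach $e$, which is impossible.\qed
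\end{pf}

The proof gives an explicit pursuit rule. Apply \eqref{eq:rule} in the first layer where $\omega$ is nontrivial, with a step small enough for the lifted move to be admissible, and use $-\log\omega$ near $e$. This rule needs no knowledge of the future of the reference.

For rigid motions, identifiability also follows from the local design.

\begin{cor}\label{cor:rigid}
Let $G=SO(N)$ or $SE(N)$ act trivially on the inputs. Let the output be a list of vectors of $\mathbb R^N$ in the first case, and a list of points and vectors, with at least one point, in the second, with the natural action. Then Theorem~\ref{th:main}(i) applies to every reference that has stabilizing gains $K$ and $L$.
\end{cor}

\begin{pf}
These groups have polynomial growth, so only identifiability is in question. The action is proper. The stabilizer of any tuple is conjugate to some $SO(j)$, hence connected.

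Let $\Psi$ be the transition matrix of $A-LC$. On these groups $\|\Ad_{x_r(t-T)^{-1}x_r(t)}\|\le\Lambda(1+T)$. So we can fix $T>0$ such that, for all $t\ge T$,
\[
\|\Psi(t,t-T)\|\,\|\Ad_{x_r(t-T)^{-1}x_r(t)}\|\le1/2 .
\]
Suppose identifiability fails, and apply Lemma~\ref{lem:stab} with $\tau=T/m$. The stabilizer is nontrivial and connected, so its Lie algebra contains a unit vector $\xi$. The function $\xi_i(\sigma):=\Ad_{x_r(\sigma)^{-1}x_r(t_i)}\xi$ solves
\[
\dot\xi_i=A\xi_i=(A-LC)\xi_i+LC\xi_i .
\]
Since $\xi q_r(t_i)\to0$, the output $C\xi_i=\xi_iH(u_r)$ tends to $0$ at the times $t_i-j\tau$. On $[t_i-T,t_i]$ it has a modulus of continuity independent of $i$ and $m$. Its supremum there is thus arbitrarily small if $m$, and then $i$, is large. This contradicts the variation-of-constants bound $1=\abs{\xi_i(t_i)}\le\frac12+\Lambda\sup\abs{C\xi_i}$.\qed
\end{pf}

\section{Example: global output control of a wheeled robot}

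The robot of \cite{BMRS} has position $p\in\mathbb R^2$ and heading $\vartheta$ modulo $2\pi$, with
\[
\dot p=u(\cos\vartheta,\sin\vartheta),\qquad\dot\vartheta=uv .
\]
It measures its squared distances to known landmarks $p_i$, which we assume are not collinear. The differences $\abs{p-p_i}^2-\abs{p-p_1}^2$ are affine in $p$ and determine it, so we take $y=p$. This is an invariant system on $SE(2)$ with $F(u,v)=(u,0,uv)$ and $H=0$.

Let $u_r,v_r$ be bounded and uniformly continuous, and suppose that $\inf_t\int_t^{t+T}\abs{u_r}>0$ for some $T$. Stops and reversals are allowed. The linearization is
\begin{gather*}
\dot\xi_1=u_rv_r\xi_2+\xi_u,\qquad\dot\xi_2=u_r\xi_3-u_rv_r\xi_1,\\
\dot\xi_3=v_r\xi_u+u_r\xi_v,\qquad C\xi=(\xi_1,\xi_2).
\end{gather*}

\subsection{Design of the local gains}

We use essentially the gains of \cite{BMRS}. With $k_i,l_i>0$,
\begin{align*}
\xi_u&=-k_1\abs{u_r}\xi_1-u_rv_r\xi_2,\\
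\xi_v&=\sign(u_r)(k_1v_r\xi_1-k_3\xi_3)+(v_r^2-k_2)\xi_2,\\
L&=\begin{pmatrix}l_1\abs{u_r}&u_rv_r\\-u_rv_r&l_2\abs{u_r}\\0&l_3u_r\end{pmatrix}.
\end{align*}
The systems $A-BK$ and $A-LC$ read
\begin{align*}
\dot\xi_1&=-k_1\abs{u_r}\xi_1,&\dot e_1&=-l_1\abs{u_r}e_1,\\
\dot\xi_2&=u_r\xi_3-u_rv_r\xi_1,&\dot e_2&=u_re_3-l_2\abs{u_r}e_2,\\
\dot\xi_3&=-k_2u_r\xi_2-k_3\abs{u_r}\xi_3,&\dot e_3&=-l_3u_re_2 .
\end{align*}
The first line is uniformly exponentially stable. When $\xi_1=0$, the function $k_2\xi_2^2+\xi_3^2$ has derivative $-2k_3\abs{u_r}\xi_3^2$. It contracts by a fixed factor on every interval of length $T$. Otherwise, the Arzel\`a--Ascoli theorem would give a continuous limit input $\bar u\not\equiv0$ and a nonzero solution with $\bar u\xi_3\equiv0$. On an interval where $\bar u\ne0$ this forces $\xi_3=\xi_2=0$, a contradiction. The same argument applies to $l_3e_2^2+e_3^2$. By the triangular structure, both gains are stabilizing.

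\subsection{The control law}

Corollary~\ref{cor:rigid} applies. The loop \eqref{eq:gcon}, \eqref{eq:gobs} tracks the reference from every position, heading and initial estimate. It tolerates small disturbances, and its corrections can be as small as desired.

Both updates are explicit. The rule \eqref{eq:rule} first turns the virtual robot $w$ until its heading is that of the reference, and then slides it towards the reference. This takes $O(1+R)$ steps from distance $R$, so the local law is recovered after a time $O(1+E)$. For the observer reset one can take the minimizer of $J$, which is the least-squares rigid fit of the dead-reckoned positions to the measured ones.

\section{Fully-actuated mechanical systems on Lie groups}

Consider
\[
\dot x=x\xi,\qquad\dot\xi=\Phi(x,\xi)+f,\qquad y=xy_0,
\]
where the velocity $\xi\in\gG$ is measured and $f\in\gG$ is the control. The smooth map $\Phi$ collects the Euler--Poincar\'e term and the external forces. We assume
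\begin{equation}\label{eq:force}
\abs{\Phi(x,\xi)-\Phi(x',\xi)}\le\ell\min(1,\abs{x^{-1}x'}).
\end{equation}
This holds with $\ell=0$ when the forces do not depend on the position.

Build the observer and the controller of Section 3 for the kinematic system $\dot x=x\xi$, $y=xy_0$, with $K=A+\mathrm{Id}$ and $0<\delta<\delta_1$. The observer receives the measured $\xi$ as its input. The controller produces the desired correction $\mu:=-K\kappa(w^{-1}\hat x)$. With $\sigma:=\xi-\xi_r$ and a gain $b\ge1$, apply
\[
f=\dot\xi_r-\Phi(\hat x,\xi)-b(\sigma-\mu).
\]

\begin{prop}
Assume \eqref{eq:force}. Let the kinematic reference be catchable and identifiable, with $\xi_r$ of class $C^1$ and $L$ stabilizing. For every large enough $b$, all solutions satisfy $\eta\to e$, $\eps\to e$ and $\xi-\xi_r\to0$.
\end{prop}

\begin{pf}
We have $\dot\sigma=-b(\sigma-\mu)+\Delta$ with $\abs\Delta\le\ell\min(1,\abs\eps)$. So solutions exist for all times, and $\limsup\abs\sigma\le\delta+\ell/b<\delta_1$ for large $b$. Proposition~\ref{pr:obs} gives $\eps\to e$, hence $\Delta\to0$.

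Set $x':=x\exp(\sigma/b)$. Once $\abs\sigma\le\delta_1$,
\begin{align*}
x'^{-1}\dot x'&=\Ad_{\exp(-\sigma/b)}(\xi_r+\sigma)+\bigl(\mathrm{Id}+O(\abs\sigma/b)\bigr)\dot\sigma/b\\
&=\xi_r+\mu+d',
\end{align*}
where $\abs{d'}\le\Lambda(\abs\sigma+\abs\Delta)/b$. Here and below, $\Lambda$ is independent of $b$. Also $\abs{x'^{-1}\hat x}\le\abs\eps+\abs\sigma/b$. For large $b$, both quantities are eventually at most $c_1$, so Theorem~\ref{th:sep} applies to $x'$.

Let $\bar\sigma:=\limsup\abs\sigma$. By \eqref{eq:iss}, $\limsup\abs{x_r^{-1}x'}\le\Lambda\bar\sigma/b$. Since $w=x_r$ eventually, it follows that $\bar\sigma\le\limsup\abs\mu\le\Lambda\bar\sigma/b$. For large $b$ this forces $\bar\sigma=0$, and then $\eta\to e$.\qed
\end{pf}

\section{Conclusion}

The connected Lie groups of polynomial growth are exactly those on which a stabilizing tracking gain always extends to a global controller with small corrections, and this controller can be combined with any convergent observer. When the group acts trivially on the inputs and properly on the outputs, and stabilizing local gains exist, catchability and identifiability characterize robust global output tracking with small corrections. Two questions are left open: an explicit test of catchability for non-periodic references on the other groups, and the construction of a global observer when the group acts on the inputs.

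\end{document}
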